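# THE SMALLEST SIGNAL THAT PERMITS ORACLE VARIANCE ESTIMATION IN HIGH-DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear model has $s\gg\sqrt n$ non-zero coefficients, oracle guarantees for variance estimators usually assume that these coefficients are large enough to be selected. We determine how large they actually have to be. For orthogonal designs with $s=o(n)$, and for standard Gaussian designs with $p\asymp n$ and $s\log n=o(n)$, there is a sharp threshold at $t^*\sigma\sqrt{\log(s^2/n)/n}$. The constant $t^*$ is given by an obstacle problem in the complex plane. It always lies between $1/\sqrt\pi$ and $2/\pi$, and it equals $1/\sqrt\pi$ when $s=n^{1/2+o(1)}$. Below the threshold, the oracle cannot be matched on any standardized design whose stable rank is proportional to $n$. For orthogonal designs we also find the exact exponent of the minimax rate below the threshold. If $\sqrt n$ outliers are allowed, this exponent is a tail probability of the semicircle law and the constant is exactly $2/\pi$. In particular, the oracle can be matched at signal levels where even approximate support recovery is impossible.

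2020 *Mathematics Subject Classification.* Primary: 62J05, 62C20; Secondary: 31A05.

*Key words and phrases.* Variance estimation, high-dimensional regression, minimum signal condition, obstacle problem.

## 1. Introduction

We study the linear model
$$\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2\boldsymbol I_n).\tag{1}$$
The $n\times p$ design is either fixed with $\|\boldsymbol X_j\|_2^2=n$, or *standard Gaussian*, with independent $N(0,1)$ entries that are independent of $\boldsymbol\varepsilon$. It is *orthogonal* if $p=n$ and $\boldsymbol X^T\boldsymbol X=n\boldsymbol I_n$. The parameters range over
$$\Theta(s,a)=\{(\boldsymbol\beta,\sigma):\ \sigma>0,\ \|\boldsymbol\beta\|_0\le s,\ |\beta_j|\ge a\sigma/\sqrt n\text{ whenever }\beta_j\ne0\}.$$
An estimator *matches the oracle* if, uniformly over $\Theta(s,a)$,
$$\widehat\sigma^2=\|\boldsymbol\varepsilon\|_2^2/n+o_P(\sigma^2/\sqrt n).$$
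Such an estimator is asymptotically efficient, and the classical chi-squared interval built from it is asymptotically valid. We ask for the smallest $a$ at which one exists.

### 1.1. Literature review

The scaled lasso [17] matches the oracle under a design condition when $s\log p=o(\sqrt n)$. The natural lasso [21] estimates $\sigma^2$ by the optimal value of the lasso problem, and its error bound needs no design condition. For Gaussian designs with $p\asymp n$ and bounded signal-to-noise ratio, the moment estimator of [7] is root-$n$ consistent, but its variance exceeds that of the oracle. Minimax rates for Gaussian designs are studied in [18].

For larger $s$, oracle guarantees go through model selection. Refitted cross-validation [9] assumes that all relevant variables survive a screening step. Wang, Kong, Zhuang and Wang [19] proposed the natural adaptive elastic-net for models with many non-zero coefficients. Their Corollaries 3.9 and 3.10 bound its distance from the oracle when $a$ is at least of order $\sqrt{s\log p\,\log\log n}$, a level at which it recovers the signs.

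For orthogonal designs without a minimum signal condition, the minimax rate for $s\gg\sqrt n$ is $s/\{n\log(s^2/n)\}$ [6, 11]; see also [4]. Reference [12] shows that, in a compactly supported Gaussian mixture, an atom isolated by a fixed gap permits a near-polynomial rate for the variance. Sharp thresholds for variable selection are given in [3]. To our knowledge, the literature contains neither a sharp threshold for the variance nor the polynomial rates leading up to it.

### 1.2. Challenge and motivation

Reference [19] attributes the difficulty of variance estimation with many non-zero coefficients to the difficulty of selecting them. We show that the two tasks have different thresholds. Put
$$\ell=\log(s^2/n),\qquad L=\log(n/s),$$
and suppose that $a/\sqrt\ell\to t$ and $L/\ell\to\gamma$. For orthogonal designs, the minimax relative error is
$$n^{-1/2}(s/\sqrt n)^{\kappa(t,\gamma)+o(1)},$$
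where $\kappa$ is defined in (6) below (Theorem 3.7). The exponent vanishes beyond a point $t^*(\gamma)\in[1/\sqrt\pi,\,2/\pi]$ (Theorem 3.2). This point is the threshold for matching the oracle, both for orthogonal designs and for Gaussian designs such as those with $p=2n$ (Theorems 3.7 and 3.8).

**Example 1.1.** Let the design be orthogonal and let $s=n^{3/4}$. Table 1 compares the selection thresholds of [3] with ours.

TABLE 1. Critical values of $a/\sqrt{\log n}$.

| Exact support recovery | Recovery up to $o(s)$ errors | Matching the oracle |
|---|---|---|
| 2.639 | 0.707 | between 0.398 and 0.451 |

Several of our tools are borrowed. The duality between linear estimators and least favorable pairs goes back to [8], and is combined with complex analysis in [14]. The heavy-tailed background in our lower bound follows [4]. The passage from scores to entire functions is the Bargmann transform [1], and obstacle problems are known to govern weighted spaces of holomorphic functions [2].

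Section 2 defines the estimators and the exponent. Section 3 contains the results and their proofs, and Section 4 evaluates the bounds numerically.

### 1.3. Notations

The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. We write $E_t=\{x\in\mathbb R:|x|\ge t\}$, viewed as a subset of $\mathbb C$. For matrices, $\|\cdot\|_2$ is the spectral norm. Positive constants $c,C$ do not depend on $n$ or on $(\boldsymbol\beta,\sigma)$, and may change between occurrences. Stochastic orders are uniform over $\Theta(s,a)$.

The *minimax error* $R_n$ is the infimum of all $r$ for which some estimator satisfies $\Pr(|\widehat\sigma^2/\sigma^2-1|>r)\le1/4$ throughout $\Theta(s,a)$.

## 2. Score estimators and the obstacle problem

Our estimators use a score $f:\mathbb R\to\mathbb R$ whose mean $g(\theta)=\mathrm Ef(\theta+Z)$ vanishes at $0$ and is very small on $E_a$. The non-zero coefficients then average out without being identified.

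For an orthogonal design, $\boldsymbol Y=\boldsymbol X^T\boldsymbol y/\sqrt n$ has law $N(\boldsymbol\theta,\sigma^2\boldsymbol I_n)$ with $\boldsymbol\theta=\sqrt n\boldsymbol\beta$. We use the following M-estimator of scale, in which $b>0$ is a small constant.

- **Step 1.** Let $M$ be the median of the $|Y_j|$. Let $\widetilde\sigma^2$ be the average of $Y_j^2$ over $\{j:|Y_j|\le aM/3\}$.
- **Step 2.** Take
$$\widehat\sigma\in\arg\min\Big\{\Big|\sum_jf(Y_j/\varsigma)\Big|:\ |\log(\varsigma/\widetilde\sigma)|\le b/2\Big\}.\tag{2}$$

For a Gaussian design we split the sample, as in [5]. Let $\widetilde{\boldsymbol\beta}$ be the $s$-sparse least squares fit to the first $n_0$ observations. Let $\boldsymbol X'$ and $\boldsymbol r$ be the design and the residual vector of the other $m=n-n_0$ observations. Put $\lambda=m/\|\boldsymbol r\|_2$ and $\boldsymbol Y=\lambda\widetilde{\boldsymbol\beta}+\boldsymbol X'^T\boldsymbol r/\|\boldsymbol r\|_2$, and define
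$$\widehat\sigma^2=\frac{\|\boldsymbol r\|_2^2}{m}-\frac1{\lambda^2}\Big\{\|\boldsymbol Y-\lambda\widetilde{\boldsymbol\beta}\|_2^2-p-\sum_{j=1}^pf(Y_j)\Big\}.\tag{3}$$
This is essentially the estimator of [7] applied to the residuals, with the score as a control variate.

The mean $g$ of a score extends to an entire function. By the Cauchy–Schwarz inequality,
$$|g(z)|^2\le e^{|z-\theta|^2}\,\mathrm Ef(\theta+Z)^2,\qquad z\in\mathbb C,\ \theta\in\mathbb R.\tag{4}$$
Root-$n$ accuracy calls for second moments of order $1$ at $\theta=0$ and at most $e^L$ on $E_a$, and for $|g|^2\lesssim e^{-\ell}$ on $E_a$. Written in terms of the subharmonic function $\ell^{-1}\log|g(\sqrt\ell z)|^2$, these requirements lead to the obstacles
$$q_{t,\gamma}(z)=\min\{|z|^2,\ \gamma+\operatorname{dist}(z,E_t)^2\},\qquad q^\circ(z)=(\operatorname{Im}z)^2,\tag{5}$$
where $t>0$ and $\gamma\in[0,\infty]$. The second obstacle corresponds to bounded scores.

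A subharmonic function $u$ on $\mathbb C$ is *admissible* for $(q,t)$ if $u\le q$ on $\mathbb C$ and $u\le-1$ on $E_t$. Define
$$\kappa(t,\gamma)=-\sup\{u(0):u\text{ admissible for }(q_{t,\gamma},t)\},\qquad t^*(\gamma)=\inf\{t:\kappa(t,\gamma)=0\},\tag{6}$$
and define $\kappa^\circ(t)$ in the same way from $q^\circ$. These exponents lie in $[0,1]$ and are non-increasing in $t$ and $\gamma$. Since $q^\circ\le q_{t,\gamma}\le|z|^2$, we have $\kappa(t,\infty)\le\kappa(t,\gamma)\le\kappa^\circ(t)$.

## 3. Theoretical properties

We begin with the obstacle problem, using two standard facts.

**(F1)** Let $u$ be subharmonic with $u\le-A$ on $E_t$, and with $u\le M$ on the unit disc centered at some $x\in E_t$, where $A,M\ge0$. Then $u(z)\le-A+2(M+A)|z-x|^{1/2}$ on that disc. This is the two-constants theorem [15] in a disc slit along a radius, where the circle has harmonic measure at most $(4/\pi)\arctan|z-x|^{1/2}$.

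**(F2)** Let subharmonic functions $u_n$ on $\mathbb C$ be locally uniformly bounded above. Either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\limsup\sup_Fu_n\le\sup_Fu$ for every compact $F$ [10, Theorem 4.1.9].

**Proposition 3.1.** *Let $q$ be one of the obstacles (5), with exponent $\kappa$ at $t$.*

*(i) Suppose that $u_n$ is subharmonic, $u_n\le q+o(1)$ locally uniformly, and $u_n\le-1$ on $E_{t_n}$, where $t_n\to t$. Then $\limsup u_n(z_n)\le-\kappa$ whenever $z_n\to0$. Moreover, the supremum defining $\kappa$ is attained.*

*(ii) For each $\eta>0$, some admissible $u$ satisfies $u(0)\ge-\kappa-\eta$ and $u(z)\le u(0)+C|z|^2$.*

*(iii) If $\gamma<\infty$ and $t>t^*(\gamma)$, some subharmonic $u\le q_{t,\gamma}$ satisfies $u(0)=0$ and $u\le-A$ on $E_t$ with $A>1$. The same holds for $q^\circ$ if $\kappa^\circ(t_0)=0$ for some $t_0<t$.*

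*Proof.* (i) Pass to a subsequence along which $u_n(z_n)$ has a finite limit, and take $u$ from (F2). Then $u\le q$. For $x\in E_t$ and small $d$, (F1) gives $u_n\le-1+C\sqrt d$ on $|z-x|\le d$ for large $n$. Averaging over this disc and letting $d\to0$ gives $u(x)\le-1$, so $u$ is admissible. By (F2) and upper semicontinuity, $\lim u_n(z_n)\le u(0)\le-\kappa$. Applying this to a maximizing sequence proves attainment.

(ii) Take a maximizer and average it with its reflection under $z\mapsto-z$. Replace it by its Poisson integral in the disc $|z|<r$, where $r<\min(t,\sqrt\eta)$, and subtract $r^2$ everywhere. The result is non-positive in that disc, so it is admissible. It is even and harmonic near $0$, and at most $|z|^2$ everywhere. This gives the quadratic bound.

(iii) Choose $t_0<t$ and an admissible $u_0$ for $t_0$ with $u_0(0)=0$. Put $\lambda=t_0/t$ and $u_1(z)=u_0(\lambda z)$. Then $u_1\le-1$ on $E_t$ and
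$$u_1\le\min\{\lambda^2|z|^2,\ \gamma+\lambda^2\operatorname{dist}(z,E_t)^2\}.$$
By (F1), $u_1\le0$ within some distance $d>0$ of $E_t$. Hence $u=Au_1$ works with $A=(\gamma+d^2)/(\gamma+\lambda^2d^2)$. For $q^\circ$, take $A=\lambda^{-2}$. □

The two extreme problems can be solved exactly. Let
$$S(\rho)=\frac2\pi\Big(\arccos\rho-\rho\sqrt{1-\rho^2}\Big)\quad(0\le\rho\le1),\qquad S(\rho)=0\quad(\rho>1).$$
This is the mass of the semicircle law on $[-1,1]$ outside $[-\rho,\rho]$.

**Theorem 3.2.** *For all $t>0$,*
$$\kappa^\circ(t)=S(\pi t/2),\qquad \kappa(t,\infty)=\lim_{\gamma\to\infty}\kappa(t,\gamma)=S(\sqrt\pi\,t).$$
*Consequently, for all $\gamma$,*
$$S(\sqrt\pi\,t)\le\kappa(t,\gamma)\le S(\pi t/2),\qquad \frac1{\sqrt\pi}\le t^*(\gamma)\le\frac2\pi .$$
*Moreover, $t^*(\gamma)\to t^*(\infty)=1/\sqrt\pi$ as $\gamma\to\infty$.*

*Proof.* We treat two cases together, using a complex variable $\tau$.

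- Case I: $q=q^\circ$, $\rho=\pi t/2$ and $\chi=\pi\tau/2$.
- Case II: $q=|z|^2$, $\rho=\sqrt\pi\,t$ and $\chi=2\arctan\tau$.

By monotonicity in $t$, we may assume that $\rho<1$. On the strip $0\le\operatorname{Re}\chi\le\pi/2$, set
$$\Psi(\tau)=-1+\frac2\pi(\chi+\rho^2\cot\chi).$$
This function has principal part $t^2/\tau$ at $0$. Its real part is $-1$ on the left edge and $0$ on the right edge. It has a non-degenerate critical point $\tau_0\in(0,1)$, at $\chi=\arcsin\rho$, with $\Psi(\tau_0)=-S(\rho)$.

*Lower bound.* Let $u$ be admissible. We may take it even, so that $u(z)=U(z^2)$ with $U$ subharmonic. The functions
$$\zeta=-\tau^2\Psi'(\tau),\qquad H=\Psi+\tau\Psi'(\tau)$$
are holomorphic in $\chi$ on the closed strip. At $\chi=iv$ we have $\operatorname{Re}H=-1$ and, in the two cases,
$$\zeta=\frac{4v^2}{\pi^2}\Big(1+\frac{\rho^2}{\sinh^2v}\Big),\qquad \zeta=\frac1\pi\Big(\frac{\rho^2}{\cosh^2(v/2)}+4\sinh^2\frac v2\Big).$$
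Both values are at least $t^2$, so $U(\zeta)\le\operatorname{Re}H$ on the left edge.

At $\chi=\pi/2+iv$, put $D=1-\rho^2/\cosh^2v>0$. In Case I, $\operatorname{Re}\tau=1$ and $\zeta=(i\tau\sqrt D)^2$, so $\operatorname{Re}H=D=q^\circ(\sqrt\zeta)$. In Case II, $|\tau|=1$ and $\tau\Psi'=(2/\pi)D\cosh v$, so $\operatorname{Re}H=|\zeta|$.

Thus the subharmonic function $U\circ\zeta-\operatorname{Re}H$ is non-positive on both edges. It is at most $Ce^{|\operatorname{Im}\chi|}$, and the strip has width $\pi/2$. By the Phragmén–Lindelöf principle it is non-positive throughout. At $\tau_0$ we have $\zeta=0$, which gives $u(0)\le-S(\rho)$.

*Upper bound.* Let $\Psi_*$ be a function for which $\Psi_*-t^2/\tau$ is holomorphic with bounded real part on $0\le\operatorname{Re}\tau\le1$, and $\operatorname{Re}\Psi_*=-1$ on the imaginary axis. Define entire functions
$$G_N(z)=\int_{\operatorname{Re}\tau=1}\exp\{N(\Psi_*(\tau)-z^2/\tau)\}\frac{d\tau}{(1+\tau)^2},$$
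and put $u_N=N^{-1}\log(|G_N|/C)$, with $C$ large and independent of $N$.

On the contour, $|1/\tau-1/2|=1/2$, so $\operatorname{Re}(-z^2/\tau)\le(\operatorname{Im}z)^2$. For $z\in E_t$, the exponential factor is bounded on the strip, and the contour can be moved to the imaginary axis by dominated convergence. Hence
$$u_N\le\sup_{\operatorname{Re}\tau=1}\operatorname{Re}\Psi_*+q^\circ\ \text{ on }\mathbb C,\qquad u_N\le-1\ \text{ on }E_t.\tag{7}$$

In Case I take $\Psi_*=\Psi$, so that $u_N$ is admissible. The identity
$$\operatorname{Re}\cot(x+iv)=\frac{\sin2x}{\cosh2v-\cos2x}$$
shows that $\operatorname{Re}\Psi$ is strictly decreasing in $|\operatorname{Im}\tau|$ on the line $\operatorname{Re}\tau=\tau_0$. The saddle-point method on this line gives $u_N(0)\to\Psi(\tau_0)=-S(\rho)$.

In Case II,
$$\Psi=-1+\frac4\pi\arctan\tau+t^2(1/\tau-\tau).$$
By Runge's theorem, for $\lambda<1$ we can approximate $(4/\pi)\arctan(\lambda\tau)$ uniformly on the closed unit disc by polynomials in $1/(\tau-2)$. Symmetrizing and letting $\lambda\uparrow1$ gives odd rational functions $Q_j$ with real coefficients such that:

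- their only poles are $\pm2$, and they are bounded at infinity;
- $\operatorname{Re}Q_j\le1$ on the closed unit disc;
- $Q_j\to(4/\pi)\arctan$ locally uniformly in the open disc.

Take $\Psi_*=\Psi_j=-1+Q_j+t^2(1/\tau-\tau)$. Let $\Gamma_r$ be the imaginary axis with $[-ir,ir]$ replaced by the right semicircle of radius $r$. For $r<1$,
$$\operatorname{Re}\Psi(re^{i\psi})=-1+\frac2\pi\arctan\frac{2r\cos\psi}{1-r^2}+t^2(r^{-1}-r)\cos\psi$$
has a unique and non-degenerate maximum at $\psi=0$. So, for large $j$, the function $\Psi_j$ has a real non-degenerate critical point $\tau_j\to\tau_0$, which is the unique maximizer of $\operatorname{Re}\Psi_j$ on $\Gamma_{\tau_j}$. Moving the contour to $\Gamma_1$ and to $\Gamma_{\tau_j}$ gives
$$u_N\le|z|^2,\qquad u_N\le\Psi_j(\tau_j)+|z|^2/\tau_j,\qquad \lim_Nu_N(0)=\Psi_j(\tau_j).$$
Together with (7), this yields $\lim_\gamma\kappa(t,\gamma)\le-\Psi_j(\tau_j)\to S(\rho)$.

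Finally, put $B_j=1+\Psi_j(\tau_j)>0$. The functions
$$B_j^{-1}\big\{u_N\big(\sqrt{\tau_jB_j}\,z\big)-\Psi_j(\tau_j)\big\}$$
are admissible at $t_j=t/\sqrt{\tau_jB_j}$, for a finite $\gamma$ independent of $N$. Their values at $0$ tend to $0$, so $\lim_\gamma t^*(\gamma)\le t_j$. Let $j\to\infty$ and then $\rho\uparrow1$. Since $\tau_0\to1$ and $S(\rho)\to0$, the last assertion follows. □

We now return to the statistical problem.

**Assumption 3.3.** *As $n\to\infty$, we have $s\le n/3$, $\ell\to\infty$, $a/\sqrt\ell\to t\in(0,\infty)$ and $L/\ell\to\gamma\in[0,\infty]$.*

This assumption is in force from now on, and $\kappa=\kappa(t,\gamma)$. Theorem 3.2 shows that $\kappa<1$.

Let $1\le K\le e^\ell$ with $K=o(n)$. Denote by $\mathcal G(K)$ the class of sequences of entire functions $g=g_n$, real on $\mathbb R$, such that for some $c\in(0,1)$, some $C$ and all large $n$,
$$|g(z)|^2\le CK\exp\{(1-c)q_{a,L}(z)-c|z|^2\},\tag{8}$$
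$$|g(z)|^2\le CK\exp\{-\ell-c|z|^2\}\quad\text{if }\operatorname{dist}(z,E_a)\le c\sqrt\ell,\tag{9}$$
$$|g(z)|\le Ce^{C|z|^2}.\tag{10}$$
The exponents change by $O(1+|z|)$ across a unit disc centered at $z$. By Cauchy's estimate, $\mathcal G(K)$ is therefore a real vector space closed under differentiation and under multiplication by $z$.

The *score* of $g$ is $f(x)=\mathrm Eg(x+iZ)$. The mean value property gives
$$\mathrm Ef(\theta+\sqrt vZ)=\mathrm Eg(\theta+\sqrt{v-1}\,Z),\qquad v>0,\tag{11}$$
where the root is imaginary for $v<1$. Gaussian integration by parts shows that $xf'(x)$ is the score of $zg'+g''$.

**Proposition 3.4.** *There is $g_0\in\mathcal G(K)$ with $g_0(0)=1$ in each of the following cases:*

*(i) $K=e^{(\kappa+5\eta)\ell}$, for any sufficiently small $\eta>0$;*

*(ii) $K=1$, if $t>t^*(\gamma)$.*

*In case (ii), for any $\iota>0$, one can also arrange that the score $f$ of $z^2g_0$ satisfies $\mathrm E\{f(Z)-Z^2+1\}^2\le\iota$ for all large $n$.*

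*Proof.* Put $\gamma'=\gamma$ if $\gamma<\infty$. Otherwise let $\gamma'$ be large and finite. By Proposition 3.1 and Theorem 3.2, there is a subharmonic $u\le q_{t,\gamma'}$ with $u\le-A$ on $E_t$ and $u\le u(0)+C|z|^2$. In case (i), $A=1$ and $u(0)\ge-\kappa-\eta$. In case (ii), $A>1$ and $u(0)=0$, and we choose $\eta>0$ with $(1-4\eta)A\ge1$.

Set $w=(1-3\eta)u-\eta\operatorname{Re}z^2$. Since $q_{t,\gamma'}\ge q^\circ$,
$$w\le(1-\eta)q_{t,\gamma'}-\eta|z|^2,\qquad w\le w(0)+C|z|^2.$$
By (F1), we also have $w\le-(1-4\eta)A-\eta|z|^2$ within a fixed distance of $E_t$.

We use the one-point case of Ohsawa's extension theorem [13]. For every subharmonic $\varphi$ on $\mathbb C$ with $\varphi(0)=0$, there is an entire $g_0$ with
$$g_0(0)=1,\qquad\int_{\mathbb C}|g_0|^2e^{-\varphi}(1+|z|^2)^{-2}\le C_0,$$
where $C_0$ is an absolute constant. Apply this to $\varphi(z)=\ell\{w(z/\sqrt\ell)-w(0)\}$. The sub-mean value inequality gives
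$$|g_0(z)|^2\le C(1+|z|)^4\exp\sup_{|z'-z|\le1}\varphi(z').$$

Next,
$$\ell\, q_{t,\gamma'}(z/\sqrt\ell)\le q_{a,L}(z)+o(1)|z|^2$$
uniformly in $z$. Indeed, both obstacles equal $|z|^2$ for $|z|\le t\sqrt\ell/3$, and elsewhere the excess is $o(\ell)$. Also, in both cases,
$$K\ge e^{-\ell w(0)}\max\{1,e^{(1-(1-4\eta)A)\ell}\}.$$
The three bounds on $w$ now give (8)–(10). Averaging $g_0(z)$ with $\overline{g_0(\bar z)}$ makes it real on $\mathbb R$.

For the last assertion, write $g_0=\sum c_kz^k$. With $K=1$, (8) and Cauchy's estimate give $(k+2)!\,c_k^2\le Cr^k$ for some $r<1$. Polynomials in $k$ are dense in the $\ell^2$ space with weights $r^k$, because these weights have an exponential moment. Approximating the indicator of $k=0$ gives a real polynomial $P$, independent of $n$, with
$$P(0)=1,\qquad \sum_{k\ge1}P(k)^2r^k\le\iota/C.$$
Replace $g_0$ by $P(z\,d/dz)g_0\in\mathcal G(1)$. The Hermite coefficients of a score are the Taylor coefficients of its mean. Hence
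$$\mathrm E\{f(Z)-Z^2+1\}^2=\sum_{k\ge1}(k+2)!\,P(k)^2c_k^2\le\iota.\qquad\square$$

**Proposition 3.5.** *Let $g_0\in\mathcal G(K)$ with $g_0(0)=1$, and let $f$ be the score of $z^2g_0$.*

*(i) For an orthogonal design and sufficiently small $b$, the estimator (2) satisfies*
$$\frac{\widehat\sigma^2}{\sigma^2}-1=\frac{1+o_P(1)}{n-\|\boldsymbol\beta\|_0}\sum_jf(Y_j/\sigma)=O_P\big(\sqrt{K/n}\big).$$

*(ii) Suppose that $K=1$, $s=o(n)$ and $\mathrm E\{f(Z)-Z^2+1\}^2\le\iota$. If $\boldsymbol\theta\in\mathbb R^p$ has at most $s$ non-zero entries, all in $E_a$, and the $Z_j$ are independent standard normal, then uniformly in $\boldsymbol\theta$,*
$$\mathrm E\Big[\sum_{j=1}^p\{f(\theta_j+Z_j)-Z_j^2+1\}\Big]^2\le\iota p+o(n).\tag{12}$$

*Proof.* First let $f$ be the score of any $g\in\mathcal G(K)$. Put $L_0=0$, and $L_\theta=L$ for $\theta\in E_a$. We claim that, for small $b$, $|h|\le b$ and $\theta\in E_a\cup\{0\}$,
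$$\mathrm Ef(e^h(\theta+Z))^2\le CKe^{(1-c)L_\theta},\qquad|\mathrm Ef(e^h(\theta+Z))|\le Ce^{L_\theta/2}.\tag{13}$$

For any real $x_0$, a shift of contour gives
$$f(x)=(2\pi)^{-1/2}\int g(x_0+iv)e^{(x_0+iv-x)^2/2}\,dv.$$
Since $q_{a,L}(x_0+iv)\le L_\theta+(x_0-\theta)^2+v^2$, (8) implies
$$f(x)^2\le CK\exp\{(1-c)(L_\theta+(x_0-\theta)^2)-cx_0^2+(x-x_0)^2\}.$$
Take $x=e^h(\theta+Z)$ and $x_0=\theta+Z/2$. Then $(x-x_0)^2\le(1+Cb)Z^2/4+Cbx_0^2$. For small $b$, the exponent is at most $(1-c)L_\theta+(1/2-c/8)Z^2$. This proves the first bound.

By (11), the mean in (13) equals $\mathrm Eg(W)$, where $W=e^h\theta+\sqrt{e^{2h}-1}\,Z$. For $\theta=0$, use (10). For $\theta\in E_a$, we have $\operatorname{dist}(W,E_a)\le ba+2\sqrt b|Z|$. If $|Z|\le c\sqrt\ell/(4\sqrt b)$, then (9) gives $|g(W)|\le C$. Otherwise (8) gives $|g(W)|\le Ce^{(\ell+L)/2+8bZ^2}$, whose integral over that event is at most $Ce^{L/2}$ for small $b$. This proves (13).

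We also note from (9) that
$$\sup_{E_a}|g|=o(\sqrt{Kn}/s).\tag{14}$$

Now take $g=z^2g_0$. In (12), the terms with $\theta_j=0$ are centered and have variance at most $\iota$. By (13) and (14), the other terms have total mean $o(\sqrt n)$ and total variance $O(s(n/s)^{1-c})=o(n)$. This proves (ii).

For (i), assume by equivariance that $\sigma=1$. Since $s\le n/3$, we have $0.6\le M\le1.2$ with probability tending to one. Step 1 then discards only those null coordinates with $|Y_j|>0.2a$. It retains a non-null coordinate only if $|Y_j-\theta_j|\ge0.6a$, and each of these contributes at most $a^2$ to the sum. Hence $\widetilde\sigma\to1$ in probability.

Put $\Lambda(h)=n^{-1}\sum_jf(e^hY_j)$. Its first two derivatives have the same form, with the scores $(x\,d/dx)^kf$. We have $g(0)=0$ and $g''(0)=2$, so (13) and (14) give
$$\Lambda(0)=O_P(\sqrt{K/n}),\qquad\Lambda'(0)=2(1-\|\boldsymbol\beta\|_0/n)+o_P(1).$$
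They also give $|\mathrm E\Lambda''|\le C$ and $\operatorname{Var}\Lambda''\le CK/n$ on $[-b,b]$. Therefore, uniformly on this interval,
$$|\Lambda'(h)-\Lambda'(0)|\le C|h|+\int_{-b}^b|\Lambda''-\mathrm E\Lambda''|=C|h|+o_P(1).$$
After decreasing $b$, we have $\Lambda'\ge1$ on $[-b,b]$ with probability tending to one. Then $\Lambda$ has a unique zero there, namely $\widehat h=-(1+o_P(1))\Lambda(0)/\Lambda'(0)$. By consistency of $\widetilde\sigma$, the estimator (2) equals $e^{-\widehat h}$ with probability tending to one. This proves (i). □

The same exponent describes how much variance can be hidden.

**Proposition 3.6.** *Fix $\eta\in(0,1)$, and let $0<\omega\le n^{-1/2}(s/\sqrt n)^{\kappa-\eta}$. There are probability measures $\Pi_0,\Pi_1$ on $\mathbb R$, depending on $n$, with the following properties.*

*(i) The total variation distance between $\{\Pi_0*N(0,1)\}^{\otimes n}$ and $\{\Pi_1*N(0,1-\omega)\}^{\otimes n}$ tends to zero.*

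*(ii) Under either $\Pi_i^{\otimes n}$, with probability tending to one, at most $s$ coordinates are non-zero and all of these lie in $E_a$.*

*Proof.* Note that $\omega\le n^{-\eta/2}$. Let $\phi_\omega$ be the $N(0,1-\omega)$ density, and let $\mu$ be the probability measure with density $\frac12(|\theta|-a)^{-2}$ on $E_{a+1}$. Put $\lambda=s/(4n)$ and $\psi=\phi+\lambda\mu*\phi$. For finitely supported signed measures $\nu$ on $E_{a+1}$ with $|\nu|(\mathbb R)\le\lambda$, define
$$r_\nu=(1+\nu(\mathbb R))\phi-\phi_\omega-\nu*\phi .$$
We claim that
$$\inf_\nu\int r_\nu^2/\psi=o(1/n).\tag{15}$$

Suppose instead that, along a subsequence, the infimum is at least $\iota^2/n$ for some $\iota\in(0,1/4]$. Separate the convex set $\{r_\nu\}$ from $0$ in $L^2(1/\psi)$. This gives $f$ with $\int f^2\psi=1$ and $\int fr_\nu\ge\iota/\sqrt n$ for all $\nu$. Put $g=f*\phi$ and $H=\sup_{E_{a+1}}|g-g(0)|$. Minimizing over $\nu$ gives
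$$g(0)-\mathrm Eg(i\sqrt\omega Z)=\int f(\phi-\phi_\omega)\ge\frac\iota{\sqrt n}+\lambda H\ge\frac\iota{\sqrt n}(1+e^{\ell/2}H).$$
So the entire function $G=(g-g(0))/(1+e^{\ell/2}H)$ satisfies
$$G(0)=0,\qquad|G|^2\le e^{-\ell}\text{ on }E_{a+1},\qquad|\mathrm EG(i\sqrt\omega Z)|\ge\iota/\sqrt n.\tag{16}$$

By (4), $|g(z)|^2\le e^{|z|^2}$. A unit interval in $E_{a+1}$ nearest to $z$ has $\mu$-mass at least $\frac12(|z|+2)^{-2}$. It therefore contains a point $\theta$ with $\mathrm Ef(\theta+Z)^2\le8(|z|+2)^2e^L$, and (4) gives
$$|g(z)|^2\le8(|z|+2)^2\exp\{L+(\operatorname{dist}(z,E_a)+2)^2\}.$$
Since $|G|\le|g|+1$, Proposition 3.1(i) applies to $u_n(z)=\ell^{-1}\log|G(\sqrt\ell z)|^2$. For large $n$, it yields
$$\max_{|z|\le1}|G|\le(s/\sqrt n)^{-\kappa+\eta/2}.$$
Only the even part of $G$ contributes to the expectation in (16), and that part has a double zero at $0$. Apply Schwarz's lemma when $\sqrt\omega|Z|\le1$, and the bound $|G|\le2e^{|z|^2/2}$ otherwise. We obtain
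$$|\mathrm EG(i\sqrt\omega Z)|\le\omega(s/\sqrt n)^{-\kappa+\eta/2}+Ce^{-1/(4\omega)}=o(n^{-1/2}).$$
This contradicts (16) and proves (15).

Choose $\nu=\nu_+-\nu_-$ with $\int r_\nu^2/\psi=o(1/n)$. Put $T=1+\nu_+(\mathbb R)+\lambda$ and
$$\Pi_0=\frac{(1+\nu(\mathbb R))\delta_0+\nu_-+\lambda\mu}T,\qquad\Pi_1=\frac{\delta_0+(\nu_++\lambda\mu)*N(0,\omega)}T.$$
The two mixture densities differ by $r_\nu/T$, and the first is at least $\psi/2$. Their chi-squared divergence is thus $o(1/n)$, which gives (i).

Each prior puts mass at most $s/(2n)$ off zero. A non-zero draw falls outside $E_a$ with probability at most $\Pr(\sqrt\omega|Z|>1)=o(1/n)$. This gives (ii). □

**Theorem 3.7.** *Under Assumption 3.3, for an orthogonal design,*
$$R_n=n^{-1/2}(s/\sqrt n)^{\kappa(t,\gamma)+o(1)}.$$

*(i) If $t<t^*(\gamma)$, no estimator is uniformly root-$n$ consistent.*

*(ii) If $t>t^*(\gamma)$, then $R_n=O(n^{-1/2})$. If also $s=o(n)$, an estimator of the form (2) matches the oracle.*

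*Proof.* Propositions 3.4 and 3.5(i) give the upper bounds on $R_n$.

For the lower bound, take the largest $\omega$ allowed in Proposition 3.6. An estimator with relative error at most $\omega/3$, with probability at least $3/4$, would distinguish the two mixtures with total error at most $1/2+o(1)$. This is impossible, so $R_n\ge\omega/3$ for large $n$. Since $\eta$ is arbitrary, the rate follows. Assertion (i) holds because $\kappa>0$ for $t<t^*(\gamma)$.

Finally, let $t>t^*(\gamma)$ and $s=o(n)$. By Proposition 3.5, $\sqrt n(\widehat\sigma^2-\|\boldsymbol\varepsilon\|_2^2/n)/\sigma^2$ is the sum of an $o_P(1)$ term and a term with second moment at most $\iota+o(1)$. This holds for every $\iota>0$, with the corresponding $f$ and $b$. Letting $\iota\to0$ sufficiently slowly with $n$ completes the proof. □

The threshold is not special to orthogonal designs. In the next theorem, the condition $\|\boldsymbol X\|_2^2=O(p)$ says that the stable rank $np/\|\boldsymbol X\|_2^2$ is proportional to $n$.

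**Theorem 3.8.** *Let Assumption 3.3 hold with $s=o(n)$.*

*(i) Suppose that $t<t^*(\gamma)$. Then no estimator matches the oracle, for any sequence of fixed designs with $\|\boldsymbol X\|_2^2=O(p)$. The same holds for standard Gaussian designs with $\liminf p/n>0$.*

*(ii) Suppose that $t>t^*(\gamma)$, that the design is standard Gaussian with $p\asymp n$, and that $s\log n=o(n)$. Then an estimator of the form (3) matches the oracle.*

*Proof.* (i) Choose $B>1$ with $\sqrt B\,t<t^*(\gamma)$. Choose $\delta>0$ with $2\delta\le1-(1+\delta)/B$.

There are $c\in(0,1)$ and a submatrix $\boldsymbol X_0$ with $k=\lfloor cn\rfloor$ columns such that
$$\|\boldsymbol X_0^T\boldsymbol X_0/n-\boldsymbol I_k\|_2\le\delta .$$
For fixed designs this follows from [20, Corollary 1.2]. That result states that, for $\epsilon\in(0,1)$, a matrix with unit columns and stable rank $r$ has at least $\epsilon^2r/9$ columns forming a submatrix with singular values in $[1-\epsilon,1+\epsilon]$. For Gaussian designs, the first $k$ columns work with probability tending to one if $c$ is small, and we condition on the design.

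Apply Proposition 3.6 with $(k,s,\sqrt B a)$ in place of $(n,s,a)$. The exponent is $\kappa(\sqrt Bt,\gamma)>0$, so we may take $\omega=B/\sqrt n$. Under hypothesis $i\in\{0,1\}$, draw $\boldsymbol\theta\sim\Pi_i^{\otimes k}$, put the coefficients $\boldsymbol\theta/\sqrt{Bn}$ on $\boldsymbol X_0$, and let $\sigma^2=1-i/\sqrt n$. These parameters lie in $\Theta(s,a)$ with probability tending to one.

With $\boldsymbol V=\boldsymbol X_0\boldsymbol X_0^T/n$, the response has the law of
$$\frac{\boldsymbol X_0}{\sqrt{Bn}}\big(\boldsymbol\theta+\sqrt{1-i\omega}\,\boldsymbol Z\big)+\boldsymbol\xi_i .$$
Here $\boldsymbol Z$ is standard normal, $\boldsymbol\xi_i\sim N(0,\boldsymbol\Sigma_i)$ is independent of it, and
$$\boldsymbol\Sigma_0=\boldsymbol I-\boldsymbol V/B,\qquad\boldsymbol\Sigma_1=\boldsymbol\Sigma_0-n^{-1/2}(\boldsymbol I-\boldsymbol V).$$
By Proposition 3.6, the total variation distance between the hypotheses is at most that between $\boldsymbol\xi_0$ and $\boldsymbol\xi_1$, plus $o(1)$.

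The eigenvalues of $\boldsymbol\Sigma_0^{-1}\boldsymbol\Sigma_1$ are $1-d_j/\sqrt n$, where $n-k$ of the $d_j$ equal $1$ and the others satisfy $|d_j|\le1/2$. The log-likelihood ratio is asymptotically normal with variance $\sum d_j^2/(2n)$. The distance is therefore at most
$$2\Phi\big(\sqrt{(1-3c/4)/8}\big)-1+o(1).$$
If $\widehat\sigma^2$ matched the oracle, then $\sqrt n(\widehat\sigma^2-1)$ would converge to $N(0,2)$ and $N(-1,2)$ under the two hypotheses. The probabilities that it is below $-1/2$ would differ by $2\Phi(\sqrt{1/8})-1+o(1)$. This is a contradiction.

(ii) Assume by equivariance that $\sigma=1$. Choose $n_0=o(n)$ with $s\log p=o(n_0)$. The error $\boldsymbol d=\boldsymbol\beta-\widetilde{\boldsymbol\beta}$ of sparse least squares satisfies $\|\boldsymbol d\|_2^2=O_P(s\log p/n_0)=o_P(1)$ [16]. Put $v=1+\|\boldsymbol d\|_2^2$.

Given $\widetilde{\boldsymbol\beta}$, we have $\boldsymbol r\sim N(0,v\boldsymbol I_m)$. Given also $\boldsymbol r$, Gaussian conditioning shows that
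$$\boldsymbol Y\sim N\Big(\lambda\boldsymbol\beta+\frac{\|\boldsymbol r\|_2^2-mv}{v\|\boldsymbol r\|_2}\,\boldsymbol d,\ \ \boldsymbol I_p-\frac{\boldsymbol d\boldsymbol d^T}v\Big).$$
The coefficient of $\boldsymbol d$ in the mean is $O_P(1)$. So this law is within $o_P(1)$ of $N(\lambda\boldsymbol\beta,\boldsymbol I_p)$ in total variation. After coupling, $\boldsymbol Y=\lambda\boldsymbol\beta+\boldsymbol Z$ with probability tending to one, where $\boldsymbol Z$ is standard normal and independent of $(\widetilde{\boldsymbol\beta},\boldsymbol r)$.

Fix $t'\in(t^*(\gamma),t)$. Since $\lambda/\sqrt n\to1$ in probability, the non-zero entries of $\lambda\boldsymbol\beta$ lie in $E_{t'\sqrt\ell}$ with probability tending to one. Take the score $f$ from the last assertion of Proposition 3.4 for this gap. The expression in braces in (3) equals
$$\lambda^2\|\boldsymbol d\|_2^2+2\lambda\boldsymbol d^T\boldsymbol Z-\Delta,\qquad\Delta=\sum_j\{f(Y_j)-Z_j^2+1\},$$
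and $\lambda\boldsymbol d^T\boldsymbol Z=o_P(\sqrt n)$. Expanding the square and using $n_0=o(n)$ gives
$$\|\boldsymbol r\|_2^2/m=\|\boldsymbol\varepsilon\|_2^2/n+\|\boldsymbol d\|_2^2+o_P(n^{-1/2}).$$
Hence $\widehat\sigma^2-\|\boldsymbol\varepsilon\|_2^2/n=\Delta/\lambda^2+o_P(n^{-1/2})$. Apply (12) conditionally on $(\widetilde{\boldsymbol\beta},\boldsymbol r)$, use $p=O(n)$, and let $\iota\to0$ slowly. □

Allowing a few outliers makes the answer explicit at every sparsity.

**Corollary 3.9.** *Let Assumption 3.3 hold and let $\boldsymbol X=\sqrt n\boldsymbol I_n$. Suppose that an adversary who sees the data may replace up to $\sqrt n$ responses. The minimax error, taken also over adversaries, is*
$$n^{-1/2}(s/\sqrt n)^{S(\pi t/2)+o(1)}.$$
*Root-$n$ estimation is possible for $t>2/\pi$ and impossible for $t<2/\pi$.*

*Proof.* Run Proposition 3.4 with the obstacle $q^\circ$. Then (8) holds with the smaller function $q^\circ$ in place of $q_{a,L}$, so $f$ and $xf'$ are bounded by $C\sqrt K$. The replacements change $\Lambda$ and $\Lambda'$ by $O(\sqrt{K/n})$, uniformly in $h$. They preserve the bounds on $M$ and contribute $O(a^2/\sqrt n)=o(1)$ to the average in Step 1. The proof of Proposition 3.5(i) therefore gives the upper bounds, with exponent $\kappa^\circ(t)$.

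For the lower bound, repeat the proof of (15) with the $L^1$ norm and with $\kappa^\circ$ in place of $\kappa$. The separating function now satisfies $|f|\le1$, so $|g|^2\le e^{q^\circ}$. The same contradiction gives $\inf_\nu\|r_\nu\|_1=o(n^{-1/2})$. Under a coordinatewise maximal coupling, samples from the two mixtures differ in $o_P(\sqrt n)$ places. The adversary can thus convert one into the other with probability tending to one. Theorem 3.2 identifies the exponent. □

## 4. Numerical illustration

Table 2 evaluates the bounds of Theorem 3.2. The entries come from the formula for $S$; no simulation is involved. The first row is the exact exponent when $s=n^{1/2+o(1)}$, and the second is the exact exponent in Corollary 3.9.

TABLE 2. Bounds on $\kappa(t,\gamma)$, valid for every $\gamma$.

| $t$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 |
|---|---|---|---|---|---|---|---|
| $S(\sqrt\pi\,t)$ | 0.776 | 0.558 | 0.356 | 0.180 | 0.045 | 0 | 0 |
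| $S(\pi t/2)$ | 0.801 | 0.607 | 0.423 | 0.256 | 0.115 | 0.016 | 0 |

For an orthogonal design with $s=n^\alpha$, support recovery up to $o(s)$ errors requires $a^2\ge(2-o(1))(1-\alpha)\log n$ [3, Theorem 4.3]. By Theorem 3.7, the oracle can be matched once $a^2/\log n$ has a limit above $4(2\alpha-1)/\pi^2$. The second level is strictly lower whenever
$$\frac12<\alpha<\frac{\pi^2+2}{\pi^2+4}\approx0.856 .$$

## 5. Conclusion

With many non-zero coefficients, oracle variance estimation begins at the signal level $t^*(\gamma)\,\sigma\sqrt{\log(s^2/n)/n}$. This level is necessary on every standardized design of proportional stable rank. It is sufficient on orthogonal designs and on standard Gaussian designs with $p\asymp n$, in the sparsity ranges stated above, and it does not require the model to be selected.

For finite $\gamma$, we have characterized $t^*(\gamma)$ exactly and placed it in $[1/\sqrt\pi,2/\pi]$, but we have no closed form for it. The boundary case $t=t^*(\gamma)$ is not decided. Our scores depend on $s$ and $a$, rely on Gaussian errors, and come from an existence theorem. Practical adaptive versions, and matching upper bounds for correlated designs, remain open.
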